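# Optimal One-Pass Estimation of Least Squares Values and Matrix Functions via Two-Sided Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many statistics have the form $v^\top f(A)v$. Examples are the explained sum of squares of a regression, the Newton decrement, leverage scores and Mahalanobis distances. Solving a $d$-dimensional least squares problem in one pass, or in one round of communication, takes $\Omega(d^2)$ bits even at constant condition number. We determine the cost of computing only its value. For every continuous $f$, estimating $v^\top f(A)v$ to error $\epsilon$ takes $\Theta(d^{2-1/r})$ linear measurements, whenever $\epsilon$ lies strictly between the best approximation errors of $f$ in degrees $2r$ and $2r-2$ and $r\ge2$. The same number of bits is necessary for every one-pass algorithm, even without deletions. For least squares with condition number $\kappa$, the thresholds are explicit and $r=\Theta(\sqrt\kappa\log(1/\epsilon))$. The bounds are also tight in the effective dimension and in the failure probability.

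## 1 Introduction

Least squares is the basic learning problem on streamed or distributed data. Given rows $(a_i,t_i)\in\mathbb R^d\times\mathbb R$, put $H=\sum_ia_ia_i^\top$ and $v=\sum_it_ia_i$. The solution is $H^{-1}v$, but often only one number is wanted. The main example is the *value*
$$v^\top H^{-1}v=\sum_it_i^2-\min_w\sum_i(a_i^\top w-t_i)^2,$$
which measures how much of the data a linear model explains. A prediction at a test point and an influence score have the similar form $g^\top H^{-1}h$.

The cost of the whole solution is well understood. Storing $H$ takes $d^2$ words. Quadratic space is necessary in a stream [CW09, DKS19], and quadratic communication is necessary in one round even when $H$ is well conditioned [AS15]. These arguments need a long output or a nearly singular matrix. For a single number and a well-conditioned worst-case input, the published bounds we know of leave the whole range from $d$ to $d^2$ open.

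Bian, Song and Yin [BSY23] suggested a way below $d^2$ as a step in a federated interior point method. Their clients send $RAS^\top$, where $R,S$ are independent AMS matrices. Their Lemma B.1 shows that $g^\top R^\top RAS^\top Sh\approx g^\top Ah$ for fixed $g,h$, although the sketch is far too small to approximate $A$. They then invert the sketched $d\times d$ matrix. That step fails as written, because the matrix has rank less than $d$, and we use no result that depends on it. We keep their two-sided sketches, chain them together, and show that the result is optimal.

**Challenges.** Three questions have to be answered.

- *What can replace the inverse of a singular sketch?*
- *How should the space be divided among the sketches?*
- *Can a nonlinear summary of the data do better?*

Our answer is the following theorem, in which $T_k$ is the Chebyshev polynomial of degree $k$.

**Theorem 1.1** (Informal version of Theorem E.1). *Assume the following.*

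- *$I\preceq H\preceq\kappa I$, where $\kappa>1$ is fixed.*
- *$\epsilon_j:=1/T_{2j+1}\big(\frac{\kappa+1}{\kappa-1}\big)$, and $\epsilon$ is fixed with $\epsilon_r<\epsilon<\epsilon_{r-1}$ for some $r\ge2$.*
- *$e^{-d}\le\delta\le1/3$.*

*Then $O(d^{2-1/r}\log^{1/r}(1/\delta))$ words suffice to estimate $v^\top H^{-1}v$ within a factor $1\pm\epsilon$ in one pass, with probability $1-\delta$. Every one-pass algorithm needs $\Omega(d^{2-1/r}\log^{1/r}(1/\delta))$ bits.*

For example, $\kappa=9$ gives the following costs, up to a logarithmic factor.

| Relative error | 25% | 10% | 2% | 1% |
|---|---|---|---|---|
| Space | $d$ | $d^{3/2}$ | $d^{5/3}$ | $d^{7/4}$ |

**Contributions.**

- We find the exact space exponent of $v^\top f(A)v$ for every continuous $f$ and every accuracy outside a discrete set of thresholds.
- The exponent is the same for real linear sketches, turnstile streams, insertion-only streams and one-round protocols. The dimension may be replaced by the effective dimension.
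- The main new ingredient is a tight one-way communication bound for interleaved products of orthogonal matrices (Theorem 5.3).

**Organization.** Section 2 reviews earlier work, and Section 3 defines the problems. Section 4 gives the algorithm, and Section 5 states the steps of the analysis. Section 6 compares the algorithm with simpler ones, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Streaming and Distributed Regression.** Besides the quadratic lower bounds above, the closest work is by Kong and Valiant [KV18]. They estimate explained variance from $o(d)$ *i.i.d.* samples. They replace the inverse by a polynomial and estimate each monomial without bias, and we borrow that plan for worst-case data. Sketches for a single quadratic form $v^\top Av$ have size $\Theta(d)$ at constant accuracy, up to a logarithmic factor [ACK+16]. For graph Laplacians, inverse forms can be estimated in near-linear space [DGL+25].

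**Sketching Spectral Quantities.** Cycles of independent two-sided sketches estimate $\operatorname{tr}(A^p)$ in space $d^{2-4/p}$ [BCK+18], following [LNW14]. See [Yan26] for recent bounds on other Schatten norms. Our estimator is a path version of such a cycle, with unequal sizes. Lower bounds for traces do not apply to our problems.

**Lower Bound Techniques.** Hypercontractivity was used for one-way communication in [GKK+07, VY11], and spherical harmonics in [KR11]. Interleaved products were studied over finite groups in [GV15]. Over unitary groups, [AGL23] proves an $\Omega(\sqrt n)$ two-way bound. Coupling Haar measure to Gaussian space to transfer hypercontractivity is an idea of [EKLM24]. The tridiagonal matrix of Lemma D.1 follows Montanaro and Shao [MS24], who used it for query complexity. Giving alternate links of a path to two machines follows [AS15].

## 3 Background

Section 3.1 fixes notation, Section 3.2 states the problems, and Section 3.3 describes the models.

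### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $X$, let $\|X\|_{L^q}=(\mathbf E\|X\|^q)^{1/q}$. The orthogonal group is $\mathrm O(n)$. Logarithms are natural. For $f$ continuous on a compact interval $\mathcal I$, put
$$E_k(f)=\min_{\deg p\le k}\ \max_{x\in\mathcal I}|f(x)-p(x)|.$$
For $\kappa>1$, put $\gamma=\frac{\kappa+1}{\kappa-1}$ and $\epsilon_j=1/T_{2j+1}(\gamma)$.

### 3.2 Two Estimation Problems

Both problems have an integer parameter $\Delta\le d$. The choice $\Delta=d$ imposes no restriction.

**Definition 3.1** (Matrix function). Fix a continuous $f$ on a nondegenerate compact interval $\mathcal I$ with $0\in\mathcal I\subseteq[-1,1]$. The input is a vector $v$ and a symmetric $A\in\mathbb R^{d\times d}$ with spectrum in $\mathcal I$ and $\|A\|_F^2\le\Delta$. The output must be within $\epsilon\|v\|^2$ of $v^\top f(A)v$.

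**Definition 3.2** (Least squares value). The input consists of rows $(a_i,t_i)$ with $I\preceq H\preceq\kappa I$ and $\|H-I\|_F^2\le(\kappa-1)^2\Delta$. The output must be within a factor $1\pm\epsilon$ of $v^\top H^{-1}v$.

Ridge regression is the case in which the rows of $I$ are included with label $0$. Its effective dimension is $d_{\rm eff}=\operatorname{tr}(I-H^{-1})$. Comparing eigenvalues shows that any $\Delta\ge\frac{\kappa}{\kappa-1}d_{\rm eff}$ is valid. Our hard instances have $d_{\rm eff}\le\Delta$, so the bounds are tight in terms of $d_{\rm eff}$ too.

### 3.3 Models

An algorithm must succeed with probability $1-\delta$ on every input.

- A *linear sketch* takes random, input-independent, real linear measurements of $A$ (or $H$) and $v$.
- A *one-pass algorithm* reads additive updates to entries, or insertions and deletions of rows.
- In a *one-round protocol*, the updates are divided among clients. The clients share randomness, and each sends one message to a server.

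In the last two models there are at most $M$ updates, and all input numbers are multiples of $1/M$ of magnitude at most $M$. Here $M$ is a sufficiently large polynomial in $d$, and also in $\kappa$ and $1/\epsilon$ when these vary. A word has $O(\log M)$ bits.

## 4 Estimation in One Pass

Section 4.1 describes a single sketch, and Section 4.2 combines several.

### 4.1 Sketching Techniques

**Definition 4.1** (AMS matrix [AMS99]). An AMS matrix of order $q$ is a matrix $R\in\mathbb R^{b\times d}$ whose entries are $2q$-wise independent and uniform in $\{\pm1/\sqrt b\}$.

**Lemma 4.2** (One sketch). *Assume the following.*

- *$q$ is even and $2\le q\le b$.*
- *$R\in\mathbb R^{b\times d}$ is an AMS matrix of order $q$.*
- *$P$ is a fixed matrix with $d$ columns, and $w\in\mathbb R^d$ is fixed.*

*Then, for an absolute constant $C_0\ge1$,*
$$\|P(R^\top R-I)w\|_{L^q}\le C_0\frac{\|P\|_F+\sqrt q\,\|P\|}{\sqrt b}\|w\|.$$

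### 4.2 Our Algorithm

The algorithm estimates $g^\top p(A)h$ to error $\eta\|g\|\|h\|$, where $p(x)=\sum_{k=0}^{2r}c_kx^k$ and $r\ge1$. Put $\Lambda=\sum_k|c_k|$ and
$$q=2\lceil\log(1/\delta)\rceil,\qquad N=q\max\{1,\ 2e\Lambda(3C_0)^{2r+1}/\eta\}^2,$$
$$B=\max\{\Delta,\lceil N\rceil\},\qquad b=\lceil B^{1-1/r}N^{1/r}\rceil.$$
These satisfy $q\le b\le B$.

**Algorithm 1.**

- **Setup.** Draw independent AMS matrices $R_0,\dots,R_{2r}$ of order $q$. The matrix $R_i$ has $b_i$ rows, where $b_i=B$ for even $i$ and $b_i=b$ for odd $i$.
- **Local update.** Maintain $Y_i=R_{i-1}AR_i^\top$ for $1\le i\le2r$, together with $R_0g$ and all $R_ih$. These are linear in the data, so the server can add the clients' copies.
- **Global update.** Compute $Z_k=(R_0g)^\top Y_1\cdots Y_k(R_kh)$ for $0\le k\le2r$. Output $Z=\sum_kc_kZ_k$.

**Communication and space cost.** The sketch consists of
$$O(rbB)=O(rB^{2-1/r}N^{1/r})\tag{1}$$
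numbers, each of $O(1)$ words after scaling. The seeds take $O(rq)$ words. Computing the output takes $2r$ matrix-vector products.

## 5 Theoretical Analysis

Each narrow sketch increases the squared norm of a vector passing through the chain by a factor of about $B/b$. The final inner product recovers a factor of $B$. Only $r$ sketches are narrow, so we need $(B/b)^r\lesssim B$.

**Lemma 5.1** (A chain of sketches). *Assume the following.*

- *$A$ is symmetric, $\|A\|\le1$ and $\|A\|_F^2\le\Delta$.*
- *$g$ and $h$ are fixed vectors.*

*Then Algorithm 1 satisfies $|Z-g^\top p(A)h|\le\eta\|g\|\|h\|$ with probability at least $1-\delta$.*

The lower bound comes from a communication game.

**Definition 5.2** (Rotation chain). Fix $\theta\in(0,1)$. Let $U_1,\dots,U_r,V_1,\dots,V_{r-1}$ be Haar distributed on $\mathrm O(n)$, let $x,z\sim N(0,I_n)$, and let $\sigma$ be a uniform sign, all independent. Put
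$$W=U_rV_{r-1}U_{r-1}\cdots V_1U_1,\qquad y=\sigma\theta Wx+\sqrt{1-\theta^2}\,z.$$
Alice holds $U=(U_j)$ and sends one message. Bob holds $V=(V_j)$, $x$ and $y$, and must output $\sigma$.

**Theorem 5.3.** *For every $\theta\in(0,1)$ there is a constant $C=C(\theta)$ with the following property. Assume that*

- *$r\ge2$, $n\ge C$ and $s\ge1$;*
- *a protocol for the rotation chain uses shared randomness and at most $s$ bits in expectation.*

*Then its error probability is at least $\exp\big(-C-Cn(Cs/n^2)^r\big)$.*

The proof compares two independent inputs $U,U'$ that produce the same message. It has three steps.

- Each normalized trace $\operatorname{tr}(U_j^\top U_j')/n$ is at most about $s/n^2$ (Lemma C.1).
- Averaging over Bob's matrices multiplies the $r$ normalized characters of the matrices $U_j^\top U_j'$. The trace alone controls the resulting sum (Lemma C.2).
- This bounds the second moment of Bob's likelihood ratio. Reverse hypercontractivity turns that bound into a lower bound on the error.

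Finally, we place the $2r-1$ rotations on the links of a path. Appendix D chooses the weights of the path so that $\sigma$ moves $v^\top f(A)v$ by almost exactly $\pm E_{2r-2}(f)$. This is why the upper and lower bounds have the same thresholds.

## 6 Compared to Standard Methods

We consider three simpler designs, with $\kappa,\epsilon,\delta$ constant.

**Model 1: invert a sketch.** For ridge regression, one can regularize and invert a single $b\times b$ sketch. This works once $b$ reaches the effective dimension [HHMZ26], so it costs $\Delta^2$ numbers. The much smaller budget $\widetilde O(d^{3/2})$ proposed in [BSY23] has an intrinsic limit. By Theorem E.1, no one-round protocol with that budget estimates the value to a fixed relative error below $1/T_5(\gamma)$.

**Model 2: use a general contraction sketch.** The sketch of [HNGN26] handles $g^\top A^kh$ with error proportional to $\|A\|_F^k$. In degree $2r$, its guarantee calls for $\Delta^{2r}$ counters.

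**Model 3: chain sketches of equal size.** This is the direct adaptation of [BCK+18]. All $2r+1$ sketches are then narrow, and the proof of Lemma 5.1 gives size $\Delta^{2-2/(2r+1)}$. That is subquadratic, but polynomially larger than the optimum.

## 7 Conclusion and Discussion

The value of a well-conditioned least squares problem is polynomially cheaper than its solution. Polynomial approximation determines the exact saving, for the inverse and for every other continuous function.

Several points remain open. We do not decide the threshold cases $\epsilon=E_{2r}(f)$ and $\epsilon=\epsilon_r$. The bit bounds differ by one word length. For $r=1$ our lower bound does not capture the dependence on $\delta$, and for growing $r$ the bounds differ by a factor polynomial in $r$. We also do not treat several passes.

# Appendix

**Roadmap.**

- Appendix A lists the known results that we use.
- Appendix B analyzes the algorithm.
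- Appendix C proves Theorem 5.3.
- Appendix D constructs the hard matrices.
- Appendix E states and proves the main result.

## A Probability Tools and Spherical Harmonics

**Lemma A.1** (Decoupling, [FR13, Theorem 8.11]). *Let $\xi_i$ be independent and centered, let $\xi'$ be an independent copy, and let $x_{ij}$ be vectors. For convex $F$,*
$$\mathbf EF\Big(\sum_{i\ne j}\xi_i\xi_jx_{ij}\Big)\le\mathbf EF\Big(4\sum_{i,j}\xi_i\xi_j'x_{ij}\Big).$$

**Lemma A.2** (Gaussian concentration [LM00, FR13]). *Let $z\in\mathbb R^n$ and $G\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. Then:*

- *$\|Pz\|_{L^q}\le\|P\|_F+O(\sqrt q)\|P\|$ for every matrix $P$ and every $q\ge2$.*
- *Each of the events $\|z\|^2>2n$ and $\|z\|^2<n/2$ has probability at most $e^{-n/16}$.*
- *$\Pr[\|G\|>3\sqrt n]\le e^{-n/2}$.*

On $\mathbb R^m$, densities and norms $\|\cdot\|_p$ of functions refer to the standard Gaussian measure. For $0\le\rho<1$, the Mehler kernel is
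$$K_\rho(x,y)=(1-\rho^2)^{-m/2}\exp\Big(\frac{2\rho\langle x,y\rangle-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\Big).$$
The function $K_\rho(x,\cdot)$ is the density of $\rho x+\sqrt{1-\rho^2}z$. Also $\mathbf E_z[K_\rho(x,z)K_\rho(x',z)]=K_{\rho^2}(x,x')$.

**Lemma A.3** (Forward and reverse hypercontractivity [Nel73, Bor82]). *For $\varphi,\psi\ge0$ and independent standard Gaussian vectors $x,y$,*
$$\|\varphi\|_{1-\rho}\|\psi\|_{1-\rho}\le\mathbf E[\varphi(x)K_\rho(x,y)\psi(y)]\le\|\varphi\|_{1+\rho}\|\psi\|_{1+\rho}.$$

**Lemma A.4** (Spherical harmonics, see [Vil68]). *Let $n\ge3$. Let $\pi_\ell$ be the representation of $\mathrm O(n)$ on harmonic homogeneous polynomials of degree $\ell$, with character $\chi_\ell$ and dimension $D_\ell$. Then:*

- *$\binom{n+\ell-2}{\ell}\le D_\ell\le\binom{n+\ell-1}{\ell}$ and $|\chi_\ell|\le D_\ell$.*
- *$\sum_{\ell\ge0}\chi_\ell(O)\zeta^\ell=(1-\zeta^2)/\det(I-\zeta O)$ for complex $|\zeta|<1$.*
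- *$\pi_\ell$ is irreducible over $\mathbb C$. Hence $\mathbf E_V\,\pi_\ell(V^\top OV)=(\chi_\ell(O)/D_\ell)I$ for Haar $V$, by Schur's lemma.*

**Lemma A.5** (Channel simulation [LE18]). *Suppose $X$ and $Y$ have mutual information $\iota<\infty$ bits. With shared randomness, a party holding $X$ can send at most $\iota+\log_2(\iota+1)+5$ bits in expectation so that the receiver obtains $Y$ with exactly the prescribed joint law.*

## B Sketching Many Times

**Proof of Lemma 4.2.** The $q$-th power of the norm is a polynomial of degree $2q$ in the entries of $R$. We may therefore assume that the entries are fully independent.

The diagonal of $R^\top R-I$ vanishes, so
$$P(R^\top R-I)w=\sum_l\sum_{i\ne j}R_{li}R_{lj}w_jPe_i.$$
By Lemma A.1, its $L^q$ norm is at most $4\|PR^\top R'w\|_{L^q}$, where $R'$ is an independent copy of $R$.

The sign of a standard Gaussian equals $\sqrt{\pi/2}$ times its conditional mean given that sign. Jensen's inequality therefore bounds the last quantity by $\frac{2\pi}{b}\|PG^\top G'w\|_{L^q}$, where $G,G'$ are independent standard Gaussian $b\times d$ matrices.

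The vector $PG^\top G'w$ has the law of $\|w\|\,\|z'\|\,Pz$, for independent standard Gaussians $z'\in\mathbb R^b$ and $z\in\mathbb R^d$. Apply Lemma A.2 to both factors and use $q\le b$. ∎

**Proof of Lemma 5.1.** Normalize $\|g\|=\|h\|=1$. Put $w_0=g$ and $w_{i+1}=AR_i^\top R_iw_i$, so that $w_i$ is independent of $R_i$. Then $Z_k=w_k^\top R_k^\top R_kh$, and telescoping gives
$$Z_k-g^\top A^kh=\sum_{i=0}^kw_i^\top(R_i^\top R_i-I)A^{k-i}h.\tag{2}$$

**Part 1: growth.** Condition on $w_i$ and apply Lemma 4.2 with $P=A$. Since $q\le b_i\le B$ and $\|A\|_F^2\le B$,
$$\|w_{i+1}\|_{L^q}\le3C_0\sqrt{B/b_i}\,\|w_i\|_{L^q}.$$

**Part 2: one term.** Apply Lemma 4.2 with $P=(A^{k-i}h)^\top$. The $i$-th term of (2) has $L^q$ norm at most
$$2C_0\sqrt{q/b_i}\,\|w_i\|_{L^q}\le(3C_0)^{i+1}\sqrt{q/B}\prod_{j=0}^i\sqrt{B/b_j}\le(3C_0)^{i+1}\sqrt{q/N}.$$
The first step uses Part 1. The second holds because at most $r$ of the indices $j$ are odd and $(B/b)^r\le B/N$.

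**Combining the parts.** Summing over $i$ and $k$ gives
$$\|Z-g^\top p(A)h\|_{L^q}\le2\Lambda(3C_0)^{2r+1}\sqrt{q/N}\le\eta/e.$$
By Markov's inequality, the failure probability is at most $e^{-q}\le\delta$. ∎

## C Bounding the Power of One Message

### C.1 Bounding the overlap

**Lemma C.1.** *Assume the following.*

- *$U,U'\in\mathrm O(n)$ are independent, and each has density at most $e^s$ with respect to Haar measure.*
- *$|\lambda|\le n/12$.*

*Then $\mathbf E\exp(\lambda\operatorname{tr}U^\top U')\le\exp(12|\lambda|s/n+27\lambda^2)$.*

*Proof.* Replacing $U'$ by $-U'$ if necessary, assume $\lambda\ge0$.

**Part 1: passing to Gaussians.** In the polar decomposition of a standard Gaussian $n\times n$ matrix, the orthogonal factor is Haar and independent of the positive factor $P$. By invariance, $\mathbf EP=\mu I$ for a scalar $\mu$. We have $\mathbf E\operatorname{tr}P^2=n^2$ and $\mathbf E\operatorname{tr}P^4=n^2(2n+1)$. Hölder's inequality gives
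$$n^2\le(n\mu)^{2/3}(3n^3)^{1/3},$$
so $\mu^2\ge n/3$.

Take independent copies $P,P'$, independent of $U,U'$, and put $G=UP$ and $G'=U'P'$. These are independent vectors in $\mathbb R^{n^2}$, with densities $\varphi,\varphi'\le e^s$. Let $u=\lambda/\mu^2$, so that $u\le3\lambda/n\le1/4$. Jensen's inequality over $P,P'$ gives
$$\mathbf E\exp(\lambda\operatorname{tr}U^\top U')\le\mathbf E\exp(u\langle G,G'\rangle).$$

**Part 2: the Gaussian bound.** Choose $\rho\in[0,1)$ with $\rho/(1-\rho^2)=2u$. Then $\rho\le2u$, and the formula for $K_\rho$ gives
$$e^{u\langle G,G'\rangle}\le K_\rho(G,G')^{1/2}\,e^{u^2(\|G\|_F^2+\|G'\|_F^2)}.$$
By Lemma A.3,
$$\mathbf EK_\rho(G,G')\le\|\varphi\|_{1+\rho}\|\varphi'\|_{1+\rho}\le e^{2\rho s}.$$
Since $8u^2\le1$, Jensen's inequality gives
$$\mathbf Ee^{2u^2\|G\|_F^2}\le\big(\mathbf Ee^{\|G\|_F^2/4}\big)^{8u^2}\le\big(e^s2^{n^2/2}\big)^{8u^2},$$
and the same holds for $G'$. By Cauchy–Schwarz,
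$$\mathbf Ee^{u\langle G,G'\rangle}\le\exp(2us+8u^2s+3u^2n^2)\le\exp(4us+3u^2n^2).$$
Substituting $u\le3\lambda/n$ gives the claim. ∎

### C.2 Bounding the characters

**Lemma C.2.** *Assume the following.*

- *$\theta\in(0,1)$, $r\ge2$ and $n\ge3$.*
- *$O\in\mathrm O(n)$ and $\tau=|\operatorname{tr}O|/n$.*

*Then, for a constant $C_1$ that depends only on $\theta$,*
$$F(O):=\sum_{\ell\ge0}\theta^\ell D_\ell\Big(\frac{|\chi_\ell(O)|}{D_\ell}\Big)^r\le C_1\exp\big(C_1n\min\{1,C_1\tau\}^r\big).$$

*Proof.* Let $|\zeta|=t\in(0,1)$, and let $\omega$ be an eigenvalue of $O$. Put $u=\operatorname{Re}(\zeta\omega)/t\in[-1,1]$. The function
$$-\log|1-\zeta\omega|=-\tfrac12\log(1+t^2-2tu)$$
is convex in $u$. It is therefore at most its chord, which is $-\frac12\log(1-t^2)+u\operatorname{artanh}t$.

The sum of $u$ over all eigenvalues has absolute value at most $n\tau$. Cauchy's estimate for the generating function in Lemma A.4 now gives
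$$|\chi_\ell(O)|\le2t^{-\ell}(1-t^2)^{-n/2}\exp(n\tau\operatorname{artanh}t).\tag{3}$$

Put $c_1=16/\log^2(1/\theta)$ and $c_2=4e^{c_1+2}\ge2c_1$. If $c_2\tau>1$, the lemma follows from
$$F(O)\le\sum_\ell\theta^\ell D_\ell\le(1-\theta)^{-n}.$$
So assume $c_2\tau\le1$. We split the terms with $\ell\ge1$ into two cases.

**Case 1: $\ell\ge c_1n\tau^2$.** Take $t^2=\ell/(n+\ell)$. Then $\operatorname{artanh}t=\operatorname{arsinh}\sqrt{\ell/n}\le\sqrt{\ell/n}$, and
$$t^{-2\ell}(1-t^2)^{-n}=\frac{(n+\ell)^{n+\ell}}{n^n\ell^\ell}\le\sqrt{8\ell}\binom{n+\ell}{\ell}\le2(1+\ell)^3D_\ell.$$
The first inequality is the standard Stirling bound. The second uses $\binom{n+\ell}{\ell}\le(1+\ell)^2\binom{n+\ell-2}{\ell}$.

Since $r\ge2$ and $|\chi_\ell|\le D_\ell$, inequality (3) shows that the $\ell$-th term of $F$ is at most
$$\theta^\ell\frac{\chi_\ell(O)^2}{D_\ell}\le8(1+\ell)^3\theta^\ell e^{2\tau\sqrt{n\ell}}\le8(1+\ell)^3\theta^{\ell/2}.$$
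These bounds sum to a constant that depends only on $\theta$.

**Case 2: $\ell<c_1n\tau^2$.** Take $t=\ell/(n\tau)<c_1\tau\le1/2$. Then $(1-t^2)^{-n/2}\le e^{nt^2}\le e^{c_1\ell}$ and $n\tau\operatorname{artanh}t\le2\ell$. Since $D_\ell\ge(n/(2\ell))^\ell$, inequality (3) gives
$$|\chi_\ell(O)|/D_\ell\le(c_2\tau)^\ell.$$
In this case $\ell\le n$, so $D_\ell\le(2n)^\ell/\ell!$. These terms, together with the term $\ell=0$, sum to at most $\exp(2n(c_2\tau)^r)$. ∎

### C.3 Proof of Theorem 5.3

**Part 1: fixing a message.** Reveal all coins to both players. Once the coins are fixed, the messages partition $\mathrm O(n)^r$ into cells.

By Markov's inequality, the message has length at most $4s$ with probability at least $3/4$. There are fewer than $2^{4s+1}$ such messages. Those whose cells have measure below $2^{-4s-3}$ have total probability at most $1/4$. So with probability at least $1/2$, Alice's input lies in a cell of measure at least $2^{-4s-3}\ge e^{-5s}$.

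Fix such a cell. From now on, $U$ and $U'$ are independent and uniform in it. Let $W,W'$ be their products with the same $V$, and put $O_j=U_j^\top U_j'$.

**Part 2: from error to a second moment.** Let $\rho=\sqrt\theta$. We can generate $y$ in two steps, using independent standard Gaussians $z_1,z_2$:
$$y_1=\sigma\rho Wx+\sqrt{1-\rho^2}z_1,\qquad y=\rho y_1+\sqrt{1-\rho^2}z_2.$$
Given $V,x,\sigma$, the vector $y_1$ has density $\varphi_\sigma=\mathbf E_UK_\rho(\sigma Wx,\cdot)$. For both signs,
$$\|\varphi_\sigma\|_2^2=\psi(V,x):=\mathbf E_{U,U'}K_\theta(Wx,W'x)\ge1.$$

Put $p=1-\rho$. Hölder's inequality gives
$$1=\mathbf E\varphi_\sigma\le(\mathbf E\varphi_\sigma^p)^{1/(2-p)}\psi^{(1-p)/(2-p)},$$
so $\|\varphi_\sigma\|_p\ge\psi^{-1/p}$.

Given $V$ and $x$, Bob gives one of his two answers on a set $S$ of vectors $y$ that has Gaussian measure at least $1/2$. With probability $1/2$, the true sign is the other one. Lemma A.3 then shows that he errs with probability at least
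$$\|\varphi_\sigma\|_p\|\mathbf 1_S\|_p\ge(2\psi)^{-1/p}.$$
By Jensen's inequality, his error probability on the cell is at least
$$\tfrac12(2\Psi)^{-1/p},\qquad\text{where }\Psi=\mathbf E_{V,x}\psi.\tag{4}$$

**Part 3: computing the second moment.** For orthogonal $O$, the product of $K_\theta(x,Ox)$ and the Gaussian density of $x$ equals
$$(2\pi(1-\theta^2))^{-n/2}\exp\Big(-\frac{\|(I-\theta O)x\|^2}{2(1-\theta^2)}\Big).$$
Integrating over $x$ and applying Lemma A.4,
$$\mathbf E_xK_\theta(Wx,W'x)=\frac1{\det(I-\theta W^\top W')}=\frac1{1-\theta^2}\sum_\ell\theta^\ell\chi_\ell(W^\top W').$$
The series is dominated by $\sum_\ell\theta^\ell D_\ell<\infty$, so we may average term by term.

Now $W^\top W'=U_1^\top V_1^\top\cdots V_{r-1}^\top O_rV_{r-1}\cdots V_1U_1'$. Average over $V_{r-1},\dots,V_1$ in that order, using Lemma A.4 each time. This gives
$$\mathbf E_V\chi_\ell(W^\top W')=D_\ell\prod_{j=1}^r\frac{\chi_\ell(O_j)}{D_\ell}.$$
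By the inequality of arithmetic and geometric means,
$$\Psi\le\frac1{1-\theta^2}\cdot\frac1r\sum_{j=1}^r\mathbf EF(O_j).\tag{5}$$
This step does not require $O_1,\dots,O_r$ to be independent.

**Part 4: bounding the second moment.** Fix $j$, and put $a=|\operatorname{tr}O_j|$ and $a_0=60s/n$. The matrices $U_j,U_j'$ are independent and have densities at most $e^{5s}$. Applying Lemma C.1 with both signs gives
$$\mathbf Ee^{\lambda(a-a_0)_+}\le1+2e^{27\lambda^2}\qquad(0\le\lambda\le n/12).$$
Considering $a\le2a_0$ and $a>2a_0$ separately, we have
$$n\min\{1,C_1a/n\}^r\le n(2C_1a_0/n)^r+2C_1(a-a_0)_+.$$
Take $\lambda=2C_1^2$, which is allowed when $n\ge24C_1^2$. Lemma C.2 then gives
$$\mathbf EF(O_j)\le C_1(1+2e^{108C_1^4})\exp\big(C_1n(120C_1s/n^2)^r\big).$$
Substitute this into (5) and then (4), and multiply by the probability $1/2$ from Part 1. All constants depend only on $\theta$. ∎

## D Hard Instances

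Throughout this appendix $k=2r-1$, and $J$ has rows and columns indexed by $0,\dots,k$.

**Lemma D.1** (General $f$, after [MS24]). *Let $f$ be continuous on $\mathcal I$, with $E_{k-1}(f)>0$. There is a symmetric tridiagonal $J$ with spectrum in $\mathcal I$ such that*
$$f(J)_{00}=f(J)_{kk},\qquad f(J)_{k0}=E_{k-1}(f).$$

*Proof.* Let $p^*$ be the best approximation of degree at most $k-1$. By Chebyshev's alternation theorem, $f-p^*$ alternates between the values $\pm E_{k-1}(f)$ at some points $x_0<\dots<x_k$ of $\mathcal I$.

Choose weights $w_i\propto\prod_{j\ne i}|x_i-x_j|^{-1}$ that sum to $1$. Divided differences of order $k$ vanish on polynomials of lower degree. Hence $\sum_i(-1)^iw_ip(x_i)=0$ whenever $\deg p<k$.

Put $X=\operatorname{diag}(x_i)$, $u=(\sqrt{w_i})_i$ and $u'=((-1)^i\sqrt{w_i})_i$. Apply Gram–Schmidt to $u,Xu,\dots,X^ku$. In the resulting basis, $X$ becomes a tridiagonal matrix $J$. The first basis vector is $u$. The last is $\pm u'$, because $u'\perp X^ju$ for $j<k$.

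Therefore $f(J)_{00}=f(J)_{kk}=\sum_iw_if(x_i)$, and
$$|f(J)_{k0}|=\Big|\sum_i(-1)^iw_i(f-p^*)(x_i)\Big|=E_{k-1}(f).$$
Choose the sign of the last basis vector so that this entry is positive. ∎

**Lemma D.2** (The inverse). *Let $\nu_0=\nu_k=1$, and let $\nu_j=2$ for $0<j<k$. Define*
$$J=I+\frac{\kappa-1}2\sum_{j=1}^k\Big(\frac{e_j}{\sqrt{\nu_j}}-\frac{e_{j-1}}{\sqrt{\nu_{j-1}}}\Big)\Big(\frac{e_j}{\sqrt{\nu_j}}-\frac{e_{j-1}}{\sqrt{\nu_{j-1}}}\Big)^\top.$$
*Then $I\preceq J\preceq\kappa I$, $(J^{-1})_{00}=(J^{-1})_{kk}$, and $(J^{-1})_{k0}=\epsilon_{r-1}(J^{-1})_{00}$.*

*Proof.* The sum is the normalized Laplacian of a path, whose spectrum lies in $[0,2]$. Reversing the path gives the equality of the diagonal entries.

Put $u_j=\sqrt{\nu_j}\,T_j(\gamma)$. The identities $T_1(\gamma)=\gamma T_0(\gamma)$ and $T_{j-1}(\gamma)+T_{j+1}(\gamma)=2\gamma T_j(\gamma)$ give $(Ju)_j=0$ for $j<k$. So $J^{-1}e_k$ is a multiple of $u$, and $u_0/u_k=1/T_k(\gamma)=\epsilon_{r-1}$. ∎

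We now insert the rotations. Let $(Q_1,\dots,Q_k)=(U_1,V_1,U_2,\dots,U_r)$. Let $\mathcal A$ be the symmetric block tridiagonal matrix of order $2rn$ with blocks
$$\mathcal A_{jj}=J_{jj}I_n,\qquad\mathcal A_{j,j-1}=J_{j,j-1}Q_j.$$
Put $v=(x,0,\dots,0,y)/\sqrt{\|x\|^2+\|y\|^2}$.

**Lemma D.3.** *Assume that $f(J)_{00}=f(J)_{kk}=a$ and $f(J)_{k0}=\beta$. Then $\mathcal A$ has the same eigenvalues as $J$, and*
$$v^\top f(\mathcal A)v=a+\beta\xi,$$
*where $\sigma\xi\ge1-4(1-\theta)$ with probability at least $1-3e^{-n/16}$.*

*Proof.* We have $\mathcal A=\mathcal D(J\otimes I_n)\mathcal D^\top$ for the orthogonal matrix $\mathcal D=\operatorname{diag}(I,Q_1,Q_2Q_1,\dots,W)$. This gives the formula with $\xi=2y^\top Wx/(\|x\|^2+\|y\|^2)$. Moreover,
$$1-\sigma\xi=\frac{\|y-\sigma Wx\|^2}{\|x\|^2+\|y\|^2}.$$
The vectors $x$, $y$ and $(y-\sigma Wx)/\sqrt{2(1-\theta)}$ are each standard Gaussian. Apply Lemma A.2 to each. ∎

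## E Main Result

Put $S_r=\Delta^{2-1/r}\log^{1/r}(1/\delta)$.

**Theorem E.1** (Formal version of Theorem 1.1). *Assume the following.*

- *The problem is that of Definition 3.1 with $E_{2r}(f)<\epsilon<E_{2r-2}(f)$, or that of Definition 3.2 with $\epsilon_r<\epsilon<\epsilon_{r-1}$.*
- *$r\ge2$ and $e^{-\Delta}\le\delta\le1/3$.*
- *$\Delta\le d$ is sufficiently large.*

*Then:*

1. *There is a linear sketch with $O(S_r)$ measurements. It uses $O(S_r)$ words in a turnstile stream, or per client in one round.*
2. *Every one-pass algorithm needs $\Omega(S_r)$ bits, even if each entry or row is inserted once and never deleted. So does every one-round protocol with two clients.*
3. *Every real linear sketch needs $\Omega(S_r)$ measurements, even if the decoder is given $v$.*

*The constants, and the required size of $\Delta$, depend only on $(f,\mathcal I,\epsilon)$ or on $(\kappa,\epsilon)$.*

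**Proof of Part 1.** For Definition 3.1, run Algorithm 1 with $g=h=v$, with the best approximation $p$ of degree $2r$, and with $\eta=\epsilon-E_{2r}(f)$.

For Definition 3.2, let $A=(H-I)/(\kappa-1)$. Its sketches are obtained from those of $H$ by subtracting the known sketches of $I$ and rescaling. Define $p$ by
$$1-(1+(\kappa-1)x)\,p(x)=T_{2r+1}(1-2x)/T_{2r+1}(\gamma).$$
The right side equals $1$ at $x=-1/(\kappa-1)$, so $p$ is a polynomial of degree $2r$. On $[0,1]$ the right side has absolute value at most $\epsilon_r$. Hence
$$|v^\top p(A)v-v^\top H^{-1}v|\le\epsilon_r\,v^\top H^{-1}v.$$
Take $\eta=(\epsilon-\epsilon_r)/\kappa$, and use $\|v\|^2\le\kappa\,v^\top H^{-1}v$.

In both cases $N=O(\log(1/\delta))$ and $B=O(\Delta)$. Lemma 5.1 and (1) give the claim. ∎

**Proof of Part 2.** We treat the two problems together. For least squares, set $f(x)=1/x$ and $\mathcal I=[1,\kappa]$.

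Choose $\alpha\in(0,1)$ with $\epsilon\le(1-\alpha)E_{2r-2}(f)$ in the first problem, or $\epsilon\le(1-\alpha)\epsilon_{r-1}$ in the second. Put
$$\theta=1-\alpha/16,\qquad n=\lfloor\Delta/(2r)\rfloor.$$
Take $J$ from Lemma D.1 or D.2, and let $\mathcal A,v,a,\beta$ be as in Lemma D.3. Pad the matrix to order $d$, with a zero block in the first problem and an identity block in the second. Since $2rn\le\Delta$, the Frobenius condition holds whenever the unpadded block has spectrum in $\mathcal I$.

*Leaving room for perturbations.* Choose $\zeta\in(0,1/2]$ with the following property. Any two symmetric matrices with spectra in $\mathcal I$, at distance at most $\zeta|\mathcal I|$, have images under $f$ at distance at most $\alpha\beta/8$. Approximating $f$ uniformly by a polynomial shows that such a $\zeta$ exists independently of the dimension.

Let $c$ be the midpoint of $\mathcal I$, and put $\mathcal A'=(1-\zeta)\mathcal A+\zeta cI$. Every symmetric matrix within $\zeta|\mathcal I|/2$ of $\mathcal A'$ has spectrum in $\mathcal I$ and lies within $\zeta|\mathcal I|$ of $\mathcal A$.

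*Dividing the input.* In the first problem, Alice inserts the blocks of $\mathcal A'$ that contain a matrix $U_j$. Bob inserts the other blocks and $v$.

In the second problem, $\mathcal A'$ is a positive combination of $I$ and the matrices $B_j^\top B_j$, where
$$B_jw=w_j/\sqrt{\nu_j}-Q_jw_{j-1}/\sqrt{\nu_{j-1}}.$$
Alice inserts the scaled rows of $B_j$ for odd $j$, and Bob does so for even $j$, all with label $0$. Bob also inserts the scaled rows of the identity, with labels chosen so that $\sum_it_ia_i=v$.

The players round all numbers toward zero to the input precision. For a sufficiently large polynomial $M$, this moves the matrix by at most $\zeta|\mathcal I|/2$. The resulting change in $v$ moves the target by at most $\alpha\beta/8$.

*Recovering the sign.* By Lemma D.3, the following holds except with probability $3e^{-n/16}$:

- If $\sigma=1$, the target is at least $a+(1-\alpha/2)\beta$.
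- If $\sigma=-1$, the target is at most $a-(1-\alpha/2)\beta$.

In the first problem the allowed error is at most $(1-\alpha)\beta$, so a correct output determines $\sigma$. In the second, the two bounds are $a(1\pm\epsilon')$ with $\epsilon'=(1-\alpha/2)\epsilon_{r-1}>\epsilon$. Since $(1-\epsilon')(1+\epsilon)<(1+\epsilon')(1-\epsilon)$, a correct output again determines $\sigma$.

*Counting bits.* Let $\delta_0=\delta_0(\alpha)$ be a small constant. Taking the median of $O_\alpha(1)$ copies, we may assume that the failure probability is at most $\delta_1=\min\{\delta,\delta_0\}$. Alice sends the memory state, or her message to the server. This is a protocol for the rotation chain with error at most $\delta_1+4e^{-n/16}$.

Suppose it uses $s$ bits. When $\delta_0$ is small and $n$ is large in terms of $\alpha$, Theorem 5.3 gives
$$Cn(Cs/n^2)^r\ge\tfrac12\min\{\log(1/\delta_1),\,n/16\}\ge\frac{\log(1/\delta)}{128r}.$$
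The last step uses $\log(1/\delta)\le\Delta\le4rn$. Therefore
$$s=\Omega_\alpha(S_r/r^2).\tag{6}$$
This proves Part 2. ∎

**Proof of Part 3.** Use the same instance, with Gaussian noise in place of rounding. Let $G$ be a standard Gaussian element of the space of symmetric matrices of order $2rn$, with the Frobenius inner product. The input matrix is
$$\mathcal A'+\mu G,\qquad\mu=\frac{\zeta|\mathcal I|}{6\sqrt{2rn}}.$$
The matrix $G$ is the symmetric part of a standard Gaussian matrix. By Lemma A.2, $\|\mu G\|\le\zeta|\mathcal I|/2$ except with probability $e^{-n}$. After the same amplification, the sketch therefore determines $\sigma$ with error at most $\delta_1+4e^{-n/16}$.

By averaging, fix the sketching map $\Phi$ and the decoder's coins. Restrict $\Phi$ to the unpadded block. We may assume that it consists of $m$ orthonormal functionals.

Write $\mathcal A'=\mathcal A_U+\mathcal A_V$, where $\mathcal A_U$ consists of Alice's blocks. The entries of a Haar matrix are centered and uncorrelated, with variance $1/n$. So every coordinate of $\Phi(\mathcal A_U)$ has variance at most $2\|J\|^2/n$.

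The noise $\mu\Phi(G)$ has law $N(0,\mu^2I_m)$. By the capacity bound for Gaussian channels, the mutual information between $U$ and $Y=\Phi(\mathcal A_U+\mu G)$ is at most
$$\frac m2\log_2\Big(1+\frac{2\|J\|^2}{n\mu^2}\Big)=O(m).$$
By Lemma A.5, Alice can convey $Y$ with $O(m+1)$ bits in expectation. Bob adds $\Phi(\mathcal A_V)$ and runs the decoder. The calculation leading to (6) gives $m=\Omega(S_r)$. ∎

**Remark E.2** (The case $r=1$). The proof of Part 1 also covers $r=1$. For a lower bound, let $U_1$ be a diagonal sign matrix and let $x=y=e_i$. The reduction then recovers the $i$-th sign. The one-way lower bound for indexing [KNR99] gives $\Omega(\Delta)$ bits, which matches the exponent.

The constants above are uniform enough to let $\kappa$ and $\epsilon$ vary.

**Corollary E.3.** *Assume the following.*

- *$\kappa\ge2$, $\epsilon\le1/4$, $\delta=1/3$ and $\Delta=d$.*
- *$L:=\sqrt\kappa\log(1/\epsilon)\ge20$, and $d/L$ exceeds an absolute constant.*

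*Then the least squares value can be estimated in one pass with $O(L\,d^{2-1/(2L)})$ words, and every one-pass algorithm needs $\Omega(L^{-2}d^{2-20/L})$ bits. Both constants are absolute.*

*Proof.* Put $\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Then $T_j(\gamma)=\cosh(j\omega)$ and $2\le\omega\sqrt\kappa\le2.5$.

For the upper bound, take $r=\lceil L\rceil$, so that $\epsilon_r\le2\epsilon^4\le\epsilon/2$. The polynomial $p$ of Part 1 is bounded by $2$ on $[0,1]$. Its coefficients in the basis $T_j(1-2x)$ are therefore at most $4$ in absolute value. The absolute values of the monomial coefficients of $T_j(1-2x)$ sum to $T_j(3)\le6^j$. Hence $\Lambda\le5\cdot36^r$, and
$$N^{1/r}=O\big((\kappa/\epsilon)^{2/r}\big)=O(1).$$
If $N\le d$, apply (1). Otherwise $d^{1/r}=O(1)$, and storing $H$ and $v$ meets the bound.

For the lower bound, take $r=\lfloor L/10\rfloor\ge\max\{2,L/20\}$. Then $\epsilon_{r-1}\ge e^{-2r\omega}\ge\sqrt\epsilon\ge2\epsilon$. The proof of (6) uses only the upper bound on $\epsilon$, so it applies with $\alpha=1/2$. The precision needed is polynomial in $d\kappa/\epsilon$, because $\beta\ge\epsilon/\kappa$ and inversion is $1$-Lipschitz on matrices $\succeq I$. ∎
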